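# The Cost of Selecting Weak Learners over a Whole Boosting Run

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laminating algorithm of Dubout and Fleuret (2014) finds, among $Q$ sampled weak learners, one whose edge is within $\delta$ of the best. It starts from scratch in each of the $T$ boosting rounds. Bandit lower bounds show that one round cannot be made much cheaper. They do not determine the cost of a run, in which the data stay fixed and feature evaluations can be reused.

We determine this cost for AdaBoost with a pool of $P$ binary weak learners. We require all $T$ selections to be $\delta$-accurate with probability $1-\eta$, and count the evaluations spent on selection until the loss drops below $e^{-\Lambda}$. For small $\delta$, $\eta\le\min\{1/16,1/T\}$, $Q\ge4T\ln(16T)$ and $\Lambda\ge16T\delta^2$, the optimal worst-case expected cost is
$$\Theta\left(\frac{\ln(1/\eta)}{\delta^2}\,\min\{TQ,\;P(1+\Lambda)\}\right).$$
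The lower bound holds for procedures with unlimited memory. The upper bound is attained by a new algorithm, which pays for a constant number of searches of the pool each time the loss is halved.

**Keywords:** boosting, large scale learning, query complexity, lower bounds

## 1. Introduction

When features are numerous, the cost of boosting is dominated by the search for a good weak learner. Dubout and Fleuret (2014) measure this cost by the number of evaluations of a feature on an example. Their Laminating algorithm draws $Q$ candidates, then repeatedly discards the worse half and doubles the number of examples. By their Theorem 1, it selects a $\delta$-best candidate in all $T$ rounds, with probability $1-\eta$, using $O(TQ\log Q\cdot\delta^{-2}\ln(T/\eta))$ evaluations.

The factor $\log Q$ can be removed by known methods. We ask about the factor $T$. Every round concerns the same table of responses, so an evaluation made in one round may serve in the next. However, the weights move to new examples, and they do so in a way that depends on the evaluations already made.

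The answer is that an evaluation stays useful until the loss has decreased by a constant factor, and in the worst case no longer. With edges of order $\gamma$, this takes about $\gamma^{-2}$ rounds. We prove three results, where $P$ is the size of the pool from which the candidates are drawn.

1. For small edges $\gamma\ge4\delta$, $\eta\le1/16$ and $Q\ge4T\ln(16T)$, every procedure needs $\Omega(\delta^{-2}\ln(1/\eta)\min\{TQ,P(1+T\gamma^2)\})$ evaluations on some data set of polynomial size (Section 4).
2. For as few as $100+\ln T$ candidates and $P\ge100T$, the same holds with $\min\{TQ,P\}$, on possibly much larger data sets (Section 4).
3. For $P\ge T$, an algorithm we call Preserving, combined with median elimination, uses $O(\delta^{-2}\ln(T/\eta)\min\{TQ,P(1+\Lambda)\})$ evaluations on every data set while the loss is at least $e^{-\Lambda}$ (Section 5).

All bounds concern the expected number of feature evaluations. We make no claim about arithmetic cost.

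## 2. Related Works

A single round is an instance of approximate best-arm identification. Given $Q$ arms with bounded rewards, median elimination (Even-Dar et al., 2006) returns a $\delta$-best arm with probability $1-\eta$ from at most $O(Q\delta^{-2}\ln(1/\eta))$ samples. This is optimal (Mannor and Tsitsiklis, 2004). For exact selection, Appel et al. (2013) prune features using the heaviest examples, and Aziz et al. (2018) bound from below the evaluations needed to certify the best feature. All these results concern one fixed weighting.

Several works share a sample between rounds. Sparrow (Alafate and Freund, 2019) keeps one until its effective size becomes small. In parallel boosting, da Cunha et al. (2024) use samples drawn from earlier weights and control the Kullback–Leibler divergence between weightings. Our Lemma 2 is in the same spirit. Their complexity measures are rounds and calls to a weak learning oracle, rather than evaluations.

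The closest general tool is the matrix-vector maintenance of Carmon et al. (2024). Its cost grows with the square of the length of the path followed by the vector, and that path must not depend on its random bits. AdaBoost's weights travel an $\ell_1$ distance $\gamma$ per round. Even with free preprocessing, and ignoring the dependence, restarting this tool every $1/\gamma$ rounds gives $\tilde O(P(1+T\gamma)/\delta^2)$. We obtain $T\gamma^2$ in place of $T\gamma$ and prove that this is optimal.

Sublinear game solvers (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012) find large-margin classifiers from few evaluations. They do not select a near-best learner in each round, so they solve a different problem, to which our lower bounds do not apply. We know of no earlier lower bound for near-greedy selection that grows with the number of rounds while allowing evaluations to be reused.

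## 3. Preliminaries

We first fix the notation for AdaBoost, then define the procedures we compare. The letters $c,C,\gamma_0$ denote positive universal constants, and all constants hidden in $O(\cdot)$ are universal.

### 3.1 Standard Boosting

Given examples $(x_n,y_n)$, $n=1,\dots,N$, and a pool $\mathcal H$ of $P$ binary weak learners, let $A_{nh}=y_nh(x_n)\in\{-1,1\}$. We identify a data set with this matrix and a learner with its column. We assume that no column is constant.

The weights $\omega_1$ are uniform. In round $t$, the edge of $h$ is $\epsilon_t(h)=\sum_n\omega_t(n)A_{nh}$, and we write $\epsilon_t^*=\max_{h\in\mathcal H}|\epsilon_t(h)|$. Once $h_t$ is selected, AdaBoost sets
$$\gamma_t=\epsilon_t(h_t),\qquad\alpha_t=\operatorname{artanh}\gamma_t,\qquad\omega_{t+1}(n)=\omega_t(n)\,e^{-\alpha_tA_{nh_t}}\cosh\alpha_t.\tag{1}$$
The exponential loss at the start of round $t$ satisfies $L_1=1$ and $L_{t+1}=L_t/\cosh\alpha_t=L_t\sqrt{1-\gamma_t^2}$. The update gives total weight $1/2$ to the mistakes of $h_t$, so
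$$\epsilon_{t+1}(h_t)=0,\qquad\|\omega_{t+1}-\omega_t\|_1=|\gamma_t|.\tag{2}$$

### 3.2 Selection Procedures

At the start of round $t$, a *list* $\mathcal Q_t$ is drawn uniformly among the subsets of $\mathcal H$ of size $Q$, independently of the past. The case $Q=P$ is a search of the whole pool.

A *procedure* sees the list and the weights, reads entries of $A$ adaptively at unit cost, and selects some $h_t\in\mathcal H$, listed or not. It may be randomized and may remember everything. The selected column is then revealed for free, since every method needs it to update the weights.

Round $t$ is *accurate* if
$$|\epsilon_t(h_t)|\ge\max_{h\in\mathcal Q_t}|\epsilon_t(h)|-\delta.$$
A procedure is *reliable* if, on every data set, all $T$ rounds are accurate with probability at least $1-\eta$. The probability is over both its own randomness and the lists. Laminating and median elimination, applied to the listed learners and their negations, are reliable at suitable sample sizes.

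We write $\operatorname{cost}(\Lambda)$ for the expected number of entries read during the rounds $t\le T$ with $L_t\ge e^{-\Lambda}$.

## 4. Lower Bounds

To make a procedure pay repeatedly, we must move the weights to examples it knows little about. We cannot choose the weights directly, since they result from a fixed matrix and from the procedure's own selections. We therefore build a matrix on which accuracy leaves the procedure no choice.

### 4.1 A Forced Trajectory

We construct $T$ columns, called *drivers*. Consecutive drivers are negatively correlated, so selecting one lifts the edge of the next from about $\gamma/2$ to $\gamma$. This is the mechanism of Nesterov's (2004) chain function, realized here with signs and exact line search. Small differences in the accuracy of the drivers then carry the weight from one group of examples to the next. The proof is in Appendix A.

**Lemma 1** *Let $0<\gamma\le\gamma_0$ and let $U\ge T/\gamma^2$ be an integer. There are an integer $K$ with $(1+T\gamma^2)/73\le K\le T$, a set of $N\le2KU(T+4)$ examples partitioned into $K$ groups, and sign columns $d_1,\dots,d_T$, with the following properties. If AdaBoost selects $d_t$ in every round $t\le T$, then:*

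*(i) $\gamma\le\epsilon_t(d_t)\le\gamma+4/U$, and $|\epsilon_t(d_s)|\le2\gamma/3$ for all $s\ne t$;*

*(ii) $\omega_t(n)\le2/U$ for all $t\le T$ and all $n$;*

*(iii) every group has total weight at least $1/8$ in at least $T/(8K)$ rounds.*

### 4.2 Hiding Good Weak Learners

We fill about half of the pool with copies of the drivers, and the rest with random columns whose edges are slightly too small to be selected. A few of these could be better on a single group, and would then beat the driver while that group is heavy. Only evaluations inside that group can exclude this, so the costs of the $K$ groups add up. The two theorems below are proved in Appendix B.

**Theorem 1** *Let $0<4\delta\le\gamma\le\gamma_0$, $\eta\le1/16$ and $4T\ln(16T)\le Q\le P$. For every reliable procedure there is a data set with $N=O(T^3\delta^{-2}\ln(P/\eta))$ examples on which*
$$\operatorname{cost}(T\gamma^2)\ge c\,\frac{\ln(1/\eta)}{\delta^2}\,\min\{TQ,\;P(1+T\gamma^2)\}.$$
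*On this data set, with probability at least $7/8$, all selected edges lie in $[\gamma,\gamma+\delta]$.*

The condition on $Q$ ensures that each list contains the current driver. For shorter lists we have the following bound, which is of the same order when $P\ge TQ$ or $T\gamma^2\le1$.

**Theorem 2** *Let $0<4\delta\le\gamma\le\gamma_0$, $\eta\le1/16$, $100+\ln T\le Q\le P$ and $P\ge100T$. For every reliable procedure there is a finite data set on which*
$$\operatorname{cost}(T\gamma^2)\ge c\,\frac{\ln(1/\eta)}{\delta^2}\,\min\{TQ,\;P\}.$$

## 5. Preserving

We now describe an algorithm which competes with the whole pool in every round, and which keeps its samples for as long as the lower bound permits.

### 5.1 Movement of the Weights

By Equation (2), the weights might seem able to change completely within $1/\gamma$ rounds. Greedy selection prevents this, because such a fast drift would require a learner with an edge much larger than those selected. Call round $r$ *half-greedy* if $|\gamma_r|\ge\epsilon_r^*/2$.

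**Lemma 2** *If rounds $s,\dots,t-1$ are half-greedy, then $\|\sqrt{\omega_s}-\sqrt{\omega_t}\|_2^2\le10\ln(L_s/L_t)$.*

### 5.2 Edge Estimation

We sample examples according to an intensity $\pi_t$ that only grows with $t$. Let $\pi_0=0$ and
$$\pi_t(n)=\sqrt{\pi_{t-1}(n)^2+\lambda_t\,\omega_t(n)^2},\tag{3}$$
where $\lambda_t\ge0$ is the smallest value for which
$$\sum_n\frac{\omega_t(n)^2}{\pi_t(n)}\le1.\tag{4}$$
The form of Equation (3) is that of AdaGrad (Duchi et al., 2011). Condition (4) bounds the variance of importance sampling, while $\|\pi_t\|_1$ governs the sample size.

**Lemma 3** *We always have $\|\pi_t\|_1\le t$. If rounds $1,\dots,t-1$ are half-greedy, then $\|\pi_t\|_1\le C(1+\ln(1/L_t))$.*

Both lemmas are proved in Appendix C.

From now on we add the negations to the pool, which gives $2P$ *signed learners*. Set $a=\delta/18$, $\xi=\eta/(12T^3)$ and $S=4/a^2$. Let $m$ be the smallest odd integer above $8\ln(T/\xi)$. Given independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_N$, consider
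$$\sum_n\frac{\Pi_n(S\pi_t(n))}{S\pi_t(n)}\,\omega_t(n)A_{nh}.\tag{5}$$
A *tracker* for $h$ reports in each round the median of $m$ independent copies of this sum. Its Poisson processes are private and are kept from round to round. It reads $A_{nh}$ only when that entry first receives a nonzero coefficient.

### 5.3 Main Algorithm

The weights depend on the trackers, which could bias their estimates. We deal with this by replacing only the tracker that wins the round, since the others had no effect on the selection. Discarding randomness once it has affected the output is the principle of sketch switching (Ben-Eliezer et al., 2020). We apply it to each learner separately.

Since $m$ does not grow with $P$, a few trackers will be wrong. We catch them with an *audit*, which uses growing samples as Laminating does. Let $I\ge0$ be the smallest integer with $16^I\ge P/T$, and let $a_j=a2^{-j}$. The audit of a reported value $v$ has stages $j=0,\dots,I$. Stage $j$ computes the empirical edge $e_j$ on
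$$S_j=\left\lceil2a_j^{-2}\ln(2\cdot16^j/\xi)\right\rceil$$
fresh examples drawn from $\omega_t$, and rejects if $e_j<v-5a+3a_j$. The audit passes if no stage rejects.

---

**Algorithm 1** Preserving ranks the learners with samples kept from earlier rounds and selects the first whose estimate survives an audit. Only the winner receives a new sample.

**Input:** $T,\delta,\eta$

**Initialize:** attach a new tracker to each signed learner

**for** $t=1,\dots,T$ **do**

1. Compute $\pi_t$ and the value reported by every current tracker.
2. Audit the trackers by decreasing value, with ties broken by index, until one passes. If none does, select a fixed learner in this and all later rounds, and stop.
3. Select the learner $h_t$ of the winning tracker, and replace that tracker by a new one.
4. Update the weights with Equation (1).
5. If $|\gamma_t|<\delta/3$, select $h_t$ in all later rounds, and stop.

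**end for**

---

When the lists are short, it is cheaper to run median elimination on them. Let $D=O(TQ\delta^{-2}\ln(T/\eta))$ be the budget it needs for $T$ rounds, with failure probability $\eta/(2T)$ in each. The *combined procedure* runs Preserving, and switches permanently to median elimination if Preserving is about to exceed $D$ evaluations. Its guarantee is proved in Appendix D.

**Theorem 3** *Let $T\le P$, $0<\delta\le1$ and $\eta\le1/2$. The combined procedure is reliable. On every data set and for every $\Lambda\ge0$, it satisfies*
$$\operatorname{cost}(\Lambda)\le C\,\frac{\ln(T/\eta)}{\delta^2}\,\min\{TQ,\;P(1+\Lambda)\}.$$

## 6. Comparison

Applying Theorem 1 with $\gamma=\min\{\gamma_0,\sqrt{\Lambda/T}\}$, together with Theorem 3, gives the announced characterization.

**Corollary 1** *Let $\delta\le\gamma_0/4$, $\eta\le\min\{1/16,1/T\}$, $4T\ln(16T)\le Q\le P$ and $\Lambda\ge16T\delta^2$. The best worst-case value of $\operatorname{cost}(\Lambda)$ over reliable procedures is*
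$$\Theta\left(\delta^{-2}\ln(1/\eta)\min\{TQ,\;P(1+\Lambda)\}\right).$$

| Method or bound | Evaluations |
|---|---|
| Laminating in every round | $O(TQ\log Q)$ |
| Median elimination in every round | $O(TQ)$ |
| Combined procedure (Theorem 3) | $O(\min\{TQ,P(1+T\gamma^2)\})$ |
| Bandit lower bound for one round | $\Omega(Q)$ |
| Every reliable procedure (Theorem 1) | $\Omega(\min\{TQ,P(1+T\gamma^2)\})$ |

Table 1: Cost in units of $\delta^{-2}\ln(1/\eta)$, under the assumptions of Corollary 1 with $\Lambda=T\gamma^2$.

For runs with $T\ge\gamma^{-2}$, Table 1 shows a threshold at $Q=P\gamma^2$. Below it, Laminating is optimal up to its factor $\log Q$, and no use of past rounds can gain more than a constant in the worst case. Above it, the optimal cost no longer depends on $Q$, and the whole pool can be searched for the price of $P\gamma^2$ candidates per round.

For instance, take $Q=P$ and $\delta=\gamma/4$. The optimal number of evaluations per learner and per round is then $\Theta(\ln(1/\eta))$, however small the edges are. The guarantee of Laminating requires $\gamma^{-2}\log P$ times as many.

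## 7. Conclusion

In the range of Corollary 1, the cost of near-greedy selection is now known up to a constant. It is the smaller of one search of the list per round and one search of the pool per halving of the loss.

Two gaps remain outside this range. For constant $\eta$, our bounds differ by a factor $\ln T$. For lists shorter than $4T\ln(16T)$, Theorem 2 does not settle the case where $P$ is much smaller than $TQ$ and $\Lambda$ is large. Our construction no longer forces the trajectory there, and a procedure might profit from its freedom of choice.

## Appendix A

**Proof of Lemma 1.** Let
$$\alpha=\operatorname{artanh}\gamma,\qquad\kappa=\frac{\lceil\gamma U/8\rceil}{U},\qquad R=\left\lceil\frac1{\alpha\kappa}\right\rceil,\qquad K=\max\left\{1,\left\lfloor\frac T{4R}\right\rfloor\right\}.$$
Then $\kappa=\gamma/8+O(\gamma^2)$ and $R\le9/\gamma^2$. Hence $K\ge\max\{1,T/(8R)\}\ge(1+T\gamma^2)/73$.

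*Examples.* Let $\mathcal Z$ be a family of sequences $(z_0,\dots,z_{T+1})$ with $z_i=0$ for even $i$. We require the odd coordinates of a uniform member to be pairwise independent uniform signs. The non-constant columns of a Sylvester–Hadamard matrix provide such a family with $|\mathcal Z|\le T+4$.

The examples are the tuples $(k,u,p,z)$ with
$$k\in\{K,\dots,2K-1\},\qquad u\in\{0,\dots,U-1\},\qquad p\in\{0,1\},\qquad z\in\mathcal Z.$$
The group of an example is $k$. We write $\mathrm E_k$ and $\operatorname{Cov}_k$ for the mean and covariance under the uniform distribution on group $k$.

*Drivers.* We will choose rates $b_1,\dots,b_T\in[\kappa,2\gamma]$, all multiples of $1/U$. Put
$$b_t(k)=b_t-\kappa\,\mathbf 1_{\{kR<t\le2kR\}},\qquad\bar b_t(k)=\sum_{r\le t}b_r(k).$$
For an example $(k,u,p,z)$, define
$$j_t=\lfloor\bar b_t(k)+u/U\rfloor,\qquad i_t=t-j_t+p,\qquad M_t=j_t+z_{i_t}-z_{i_0},\qquad d_t=M_t-M_{t-1}.$$
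In each round exactly one of $j_t$ and $i_t$ increases, by one. In the first case $d_t=1$. In the second case exactly one of $z_{i_t}$ and $z_{i_{t-1}}$ is nonzero, so $d_t=\pm1$.

Since $\bar b_t(k)$ is a multiple of $1/U$, we have $\mathrm E_kj_t=\bar b_t(k)$. Therefore
$$\mathrm E_kd_t=b_t(k),\qquad\mathrm E_kM_t=\bar b_t(k),\qquad|M_t-\bar b_t(k)|\le3.$$

*Covariances.* Let $G(r,s)=\mathrm E_k[z_{i_r}z_{i_s}]$, which is the probability that $i_r$ and $i_s$ are equal and odd. The bit $p$ makes the parity uniform, so $G(r,r)=1/2$. For $r>s$, the equality $i_r=i_s$ requires $j_r>j_{r-1}$, so $0\le G(r,s)\le2\gamma$.

We also have $|\operatorname{Cov}_k(j_s-j_{s-1},j_{t-1})|\le2\gamma$, because $j_{t-1}$ is within $1$ of its mean. The $z_i$ have mean zero given $(u,p)$, so the cross terms vanish and
$$\begin{aligned}\operatorname{Cov}_k(d_s,M_{t-1})&=G(s,t-1)-G(s-1,t-1)-G(s,0)+G(s-1,0)+O(\gamma)\\&=\tfrac12\left(\mathbf 1_{\{t=s+1\}}-\mathbf 1_{\{t=s\}}+\mathbf 1_{\{s=1\}}\right)+O(\gamma).\end{aligned}\tag{6}$$

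*Edges.* Suppose that each round $r<t$ selected $d_r$ with an edge in $[\gamma,\gamma+4/U]$. Then $|\alpha_r-\alpha|\le5/U$. Since $T/U\le\gamma^2$, every example satisfies
$$\sum_{r<t}\alpha_rd_r=\alpha M_{t-1}+O(\gamma^2).$$
Consequently, $\omega_t$ conditioned on group $k$ has density
$$1-\gamma\left(M_{t-1}-\bar b_{t-1}(k)\right)+O(\gamma^2)\tag{7}$$
with respect to the uniform distribution on the group. The total weight of the group is
$$W_t(k)\propto(1+O(\gamma^2))\exp\left(-\alpha\bar b_{t-1}(k)\right).\tag{8}$$
For $\gamma_0$ small, the density (7) is at most $2$.

By Equation (7), the edge of $d_s$ within group $k$ is $b_s(k)-\gamma\operatorname{Cov}_k(d_s,M_{t-1})+O(\gamma^2)$. Set $b'_s=b_s-\frac\gamma2\mathbf 1_{\{s=1\}}$. Using Equation (6) and averaging over the groups gives
$$\epsilon_t(d_s)=b'_s+\frac\gamma2\left(\mathbf 1_{\{t=s\}}-\mathbf 1_{\{t=s+1\}}\right)-\theta_{s,t}\,\kappa+O(\gamma^2),\qquad\theta_{s,t}\in[0,1].\tag{9}$$
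This holds for all admissible values of the rates not yet chosen.

*Choice of the rates.* We choose $b_t$ by induction on $t$. By Equation (9) with $s=t$, the edge $\epsilon_t(d_t)$ is below $\gamma$ when $b_t=\kappa$. It is above $\gamma$ when $b_t=\lfloor2\gamma U\rfloor/U$.

Raising $b_t$ by $1/U$ changes $j_t$ for exactly one value of $u$ in each group. These examples have total weight at most $2/U$, so the edge changes by at most $4/U$. The first value of $b_t$ with an edge of at least $\gamma$ therefore gives an edge in $[\gamma,\gamma+4/U]$. This completes the induction, and the bound on the density (7) gives (ii).

Equation (9) with $t=s$ now shows that $b'_s$ is within $O(\gamma^2)$ of the interval $[\gamma/2,\gamma/2+\kappa]$. For $t\ne s$, the same equation then yields
$$-\kappa-O(\gamma^2)\le\epsilon_t(d_s)\le\gamma/2+\kappa+O(\gamma^2).$$
Since $\gamma/2+\kappa=5\gamma/8+O(\gamma^2)$, this proves (i) for $\gamma_0$ small.

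*Group weights.* Claim (iii) is trivial if $K=1$, so assume $4KR\le T$. Let $\lambda=\alpha\kappa R$, which lies in $[1,1+O(\gamma^2)]$. Up to a term common to all groups, the exponent in Equation (8) is $\alpha\kappa$ times the number of rounds $r<t$ in $(kR,2kR]$.

Fix a group $g$. At $t=2gR+1$, this exponent equals $\lambda(g-|k-g|)$ for every group $k$. Up to round $2gR+R\le T$, each exponent then grows by an amount between $0$ and $\lambda$. In these $R\ge T/(8K)$ rounds,
$$W_t(g)\ge\frac{(1-O(\gamma^2))\,e^{-\lambda}}{\sum_{j\in\mathbb Z}e^{-|j|}}=(1-O(\gamma^2))\,\frac{e-1}{e(e+1)}\ge\frac18.\qquad\blacksquare$$

## Appendix B

**Proof of Theorem 1.** Apply Lemma 1 with
$$U=\left\lceil\max\{T/\gamma^2,\;16\delta^{-2}\ln(2PT/\eta)\}\right\rceil.$$
Then $4/U\le\delta$, and $N$ is as claimed. The pool contains $\lfloor P/(2T)\rfloor\ge P/(4T)$ copies of each driver. We call the other columns *decoys*. There are at least $P/2$ of them.

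Below, $\omega_t$ denotes the weights of Lemma 1, which do not depend on the decoys. Along that run the edges are at most $5\gamma/4$, so the loss stays above $e^{-T\gamma^2}$.

We draw the decoy entries independently. Call the matrix *typical* if the edge of every decoy under every $\omega_t$ is within $\delta/2$ of its expectation. By Lemma 1(ii), $\sum_n\omega_t(n)^2\le2/U$. Whatever the means of the entries, Hoeffding's inequality shows that the matrix is typical except with probability $2PTe^{-\delta^2U/16}\le\eta$.

*The null law.* Under $\Pr_0$, every decoy entry has mean $\gamma-2\delta$. In a typical matrix, all decoy edges lie in $(0,\gamma-\delta)$. Also $2\gamma/3<\gamma-\delta$. So if the run has followed the drivers and $\mathcal Q_t$ contains a copy of $d_t$, the only accurate selections are copies of $d_t$.

The probability that some list misses its driver is at most $Te^{-Q/(4T)}\le1/16$. With reliability, this proves the last claim of the theorem for every typical matrix.

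Let $B$ be the largest value of $\operatorname{cost}(T\gamma^2)$ over the matrices typical for $\Pr_0$. We *halt* the procedure if it asks for more than $16B$ entries. We also halt it if it selects anything other than a copy of $d_t$ in round $t$, before that column is revealed.

In the halted run, some group $k$ receives at most $16B/K$ queries in expectation under $\Pr_0$. Fix this group. Fix also $R'=\lceil T/(8K)\rceil$ rounds in which it has weight at least $1/8$, and call them its *epoch*.

Let $J$ be a uniform set of $s=\lceil3P/(R'Q)\rceil$ decoys, unknown to the procedure. Such a set exists because $P\ge Q\ge12$. Each decoy belongs to $J$ with probability
$$\rho\le\frac{2s}P\le\frac8{\min\{R'Q,P\}}.$$
Under $\Pr_0$, the set $J$ is independent of everything else.

Let $\mathcal F$ be the event that the procedure completes all $T$ rounds without being halted, and that some list in the epoch meets $J$. Under $\Pr_0$, it can fail only in one of the following ways:

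- the matrix is not typical, with probability at most $\eta$;
- the matrix is typical and some round is inaccurate, with probability at most $\eta$;
- some list misses its driver, with probability at most $1/16$;
- the matrix is typical and the budget $16B$ is exceeded, with probability at most $1/16$ by Markov's inequality;
- all lists in the epoch miss $J$, with probability at most $(1-s/P)^{R'Q}\le e^{-3}<1/16$.

Hence $\Pr_0(\mathcal F)\ge11/16$.

*The alternative law.* Under $\Pr_1$, the entries in the columns of $J$ and the rows of group $k$ have their mean raised by $40\delta$. Nothing else changes. If the matrix is typical for these means, then throughout the epoch each column of $J$ has an edge of at least
$$\gamma-2\delta+5\delta-\delta/2>\epsilon_t(d_t)+\delta.$$
On such a matrix, $\mathcal F$ implies an inaccurate round. Therefore $\Pr_1(\mathcal F)\le2\eta$.

*Change of measure.* We compare the two laws as is usual for bandits (Kaufmann et al., 2016). Consider the joint law of $J$, the lists, the procedure's random bits and the answers it receives before halting. Only the first reading of a modified entry contributes to the divergence. Since $\gamma+38\delta\le1/2$ for $\gamma_0$ small, its contribution is at most the $\chi^2$ divergence
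$$\frac{(40\delta)^2}{1-(\gamma+38\delta)^2}\le2200\,\delta^2.$$
Under $\Pr_0$ the queries are independent of $J$, so the expected number of such readings is at most $16\rho B/K$.

Write $\operatorname{kl}$ for the binary divergence, which satisfies $\operatorname{kl}(p,q)\ge p\ln(1/q)-\ln2$. The chain rule and the data processing inequality give
$$2200\,\delta^2\,\frac{16\rho B}K\ge\operatorname{kl}\left(\Pr\nolimits_0(\mathcal F),\Pr\nolimits_1(\mathcal F)\right)\ge\frac{11}{16}\ln\frac1{2\eta}-\ln2\ge\frac14\ln\frac1\eta,\tag{10}$$
where the last step uses $\eta\le1/16$. Thus $B\ge c\,\delta^{-2}\ln(1/\eta)\min\{KR'Q,KP\}$. We conclude with $KR'\ge T/8$ and $K\ge(1+T\gamma^2)/73$. $\blacksquare$

**Proof of Theorem 2.** We repeat the argument without drivers, with one group and an epoch of $R'=T$ rounds. Let $J$ be a uniform set of $s=\lceil3P/(TQ)\rceil$ columns. Given $J$, all entries are independent. They have mean $\gamma$, except that under $\Pr_1$ the columns of $J$ have mean $\gamma+3\delta$.

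Suppose first that the empirical distribution of the rows were exactly their product law. Selecting a new column would then preserve the product form, set the edge of that column to zero, and leave all other edges unchanged.

There are finitely many sequences of at most $T$ distinct columns. Along each, the edges depend continuously on the empirical distribution of the rows. So for $N$ large, under either law, the following holds with probability at least $1-\eta$: along every such sequence, each unused column has an edge within $\delta/2$ of its mean, and each used column has an edge within $\delta/2$ of zero. Call such a matrix typical. On a matrix typical for $\Pr_0$, the loss stays above $e^{-T\gamma^2}$ along these sequences.

Define $B$ as before. Halt the procedure if it exceeds $16B$ queries, repeats a column, or selects a member of $J$, before that column is revealed. Define $\mathcal F$ as before.

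On a matrix typical for $\Pr_0$, repeating a column is inaccurate whenever the list contains an unused one. Some list contains only used columns with probability at most $T(T/P)^Q\le1/100$. By independence, some selected column is in $J$ with probability at most $Ts/P\le3/Q+T/P\le4/100$. These two events replace the third item in the list above, so again $\Pr_0(\mathcal F)\ge11/16$.

On a matrix typical for $\Pr_1$, unused members of $J$ have edges of at least $\gamma+5\delta/2$. All other columns have absolute edges of at most $\gamma+\delta/2$. Hence $\Pr_1(\mathcal F)\le2\eta$.

Halting at a member of $J$ can only remove queries. The expected number of modified entries read under $\Pr_0$ is therefore at most $16Bs/P$. Equation (10) holds with $K=1$ and $\rho=s/P\le4/\min\{TQ,P\}$, which proves the claim. $\blacksquare$

## Appendix C

**Proof of Lemma 2.** We compare both weightings with that of a round $o\in\{s,\dots,t\}$ minimizing $\epsilon_o^*$. A similar choice underlies the convergence proof for projection pursuit by Jones (1987).

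Let $\ell_r=\ln\cosh\alpha_r=\ln(L_r/L_{r+1})$. Comparing derivatives shows that $x\tanh x\le2\ln\cosh x$, so $\alpha_r\gamma_r\le2\ell_r$. For $s\le r<t$ we have $\epsilon_o^*\le\epsilon_r^*\le2|\gamma_r|$. By Equation (1),
$$\left|\sum_n\omega_o(n)\ln\frac{\omega_{r+1}(n)}{\omega_r(n)}\right|=|\ell_r-\alpha_r\epsilon_o(h_r)|\le\ell_r+2\alpha_r\gamma_r\le5\ell_r.$$
Summing separately over $r<o$ and $r\ge o$ gives
$$\operatorname{KL}(\omega_o\|\omega_s)+\operatorname{KL}(\omega_o\|\omega_t)\le5\ln(L_s/L_t).$$
The lemma follows from $\|\sqrt p-\sqrt q\|_2^2\le\operatorname{KL}(p\|q)$ and $\|x+y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$. $\blacksquare$

**Proof of Lemma 3.** The value $1$ always satisfies Condition (4), so $\lambda_t\le1$. Hence $\pi_t\le\pi_{t-1}+\omega_t$, which proves the first claim.

If $\lambda_r>0$, Condition (4) is an equality in round $r$. Then
$$\|\pi_r\|_1-\|\pi_{r-1}\|_1=\sum_n\frac{\lambda_r\,\omega_r(n)^2}{\pi_r(n)+\pi_{r-1}(n)}\ge\frac{\lambda_r}2.$$
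Writing $\lambda=\sum_{r\le t}\lambda_r$, we obtain
$$\lambda\le2\|\pi_t\|_1.\tag{11}$$

Divide $[0,1)$ into consecutive half-open intervals of lengths $\lambda_1/\lambda,\dots,\lambda_t/\lambda$. Let $f:[0,1)\to\mathbb R^N$ equal $\sqrt{\omega_r}$ on the $r$-th interval. For the norm
$$\|g\|_*=\Big(\sum_n\|g_n\|_{L^4[0,1)}^2\Big)^{1/2},$$
Equation (3) reads $\|\pi_t\|_1=\sqrt\lambda\,\|f\|_*^2$.

We bound $\|f\|_*$ by dyadic chaining. Let $\Lambda=\ln(1/L_t)$ and $f^j(x)=f(2^{-j}\lfloor2^jx\rfloor)$, so that $f^j\to f$ in this norm. If a function $g$ takes the values $g^{(1)},g^{(2)},\dots$ on the dyadic intervals of length $2^{-j}$, then
$$\|g\|_*^2=\sum_n\Big(2^{-j}\sum_i(g_n^{(i)})^4\Big)^{1/2}\le2^{-j/2}\sum_i\|g^{(i)}\|_2^2.\tag{12}$$
The values of $f^j$ are unit vectors, so $\|f^j\|_*\le2^{j/4}$.

The nonzero values of $f^j-f^{j-1}$ are increments of $\sqrt\omega$ over non-overlapping ranges of rounds. By Lemma 2, their squared norms sum to at most $10\Lambda$. Equation (12) then gives $\|f^j-f^{j-1}\|_*\le2^{-j/4}\sqrt{10\Lambda}$.

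Choose $j_0$ with $1+\Lambda\le2^{j_0}<2(1+\Lambda)$. Then
$$\|f\|_*\le2^{j_0/4}+\sqrt{10\Lambda}\sum_{j>j_0}2^{-j/4}\le18(1+\Lambda)^{1/4}.$$
With Equation (11), this gives $\|\pi_t\|_1^2\le18^4(1+\Lambda)\lambda\le2\cdot18^4(1+\Lambda)\|\pi_t\|_1$. $\blacksquare$

## Appendix D

**Proof of Theorem 3.** We first analyze Preserving alone. Call a round *active* if its loop body is executed, and write $V=\delta^{-2}\ln(T/\eta)$.

Number the initial trackers $1,\dots,2P$, and give the number $2P+t$ to the one created in round $t$. There are at most $3P$ trackers. A tracker is *live* from the first round in which it is ranked up to and including the round in which it wins, if any.

Draw all randomness in advance. Each tracker $i$ has its Poisson processes, and each pair $(t,i)$ has independent uniform variables that generate its audit samples. All stages of all audits are then defined, whether or not they are executed.

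*Fixed weights.* Say that a tracker *errs* if its value differs from the true edge by more than $a$. For a fixed sequence of weights, the sum (5) is unbiased. By Condition (4), its variance is at most $1/S=a^2/4$. By Chebyshev's inequality, it deviates by more than $a$ with probability at most $1/4$. By Hoeffding's inequality, the tracker errs in some round with probability at most $Te^{-m/8}\le\xi$.

The number of entries it has read by round $t$ is at most its total Poisson count $X_t$. This count has mean $\mu_t=mS\|\pi_t\|_1$ and independent Poisson increments. Since $e-1<2$, the process $\exp(X_t-2\mu_t)$ is a supermartingale. The maximal inequality then shows that $Y=\max_t(X_t-2\mu_t)_+$ satisfies $\Pr(Y\ge y)\le e^{-y}$, so $\mathrm EY\le1$.

*Leaving one tracker out.* Let *run $i$* use the same randomness as the real run, but omit tracker $i$ from every ranking. Its weights, its length and the learner attached to tracker $i$ are all independent of the Poisson processes of that tracker.

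Feed tracker $i$ the weights of run $i$. Let $F_i$ be the event that it errs in some active round, and let $Y_i$ be its variable $Y$. If it is never created or used, let $F_i$ be false and $Y_i=0$. Conditionally on all other randomness, $\Pr(F_i)\le\xi$ and $\mathrm EY_i\le1$.

The winner of a round is the highest-ranked tracker that passes its audit. Omitting any other tracker does not change the outcome. By induction, the real run and run $i$ have the same weights in every round in which tracker $i$ is live in the real run. If it never wins, the two runs make the same selections throughout.

*Accuracy.* In each round, call *best* the signed learner of largest edge, with ties broken by index. Let $G_i$ be the event that, in some active round of run $i$ after its creation, tracker $i$ is attached to the best learner.

If $G_i$ occurs, then in the real run tracker $i$ either wins some round or is at some point the live tracker of the best learner. At most $2T$ trackers do one of these things, so $\sum_i\Pr(G_i)\le2T$. Moreover, $G_i$ does not depend on the Poisson processes of tracker $i$. The probability that the live tracker of the best learner ever errs in the real run is therefore at most
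$$\sum_i\Pr(F_i\cap G_i)\le2T\xi.$$

Call stage $j$ of an audit *bad* if $e_j$ differs from the true edge by more than $a_j$. Given the past, this has probability at most $\xi16^{-j}$. So the audit of the best learner has a bad stage in some round with probability at most $2T\xi$. The last stage of some audit is bad with probability at most $2PT\xi16^{-I}\le2T^2\xi$.

Let $\mathcal S$ be the event that none of these three failures occurs. Its complement has probability at most $6T^2\xi=\eta/(2T)$.

On $\mathcal S$, the best learner reports a value $v\ge\epsilon_t^*-a$. It passes its audit, since $e_j\ge v-2a\ge v-5a+3a_j$ at every stage. There is thus a winner, and its value is at least $\epsilon_t^*-a$. The winner passed a last stage that was not bad, so its edge is at least its value minus $5a$. Hence, in every active round,
$$\gamma_t\ge\epsilon_t^*-6a=\epsilon_t^*-\delta/3.\tag{13}$$

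If step 5 stops the loop, then $\epsilon_t^*<2\delta/3$, and Equation (2) gives $\epsilon_{t+1}^*<\delta$. Selecting $h_t$ again leaves the weights unchanged, so all later rounds are accurate. Thus all $T$ rounds are accurate on $\mathcal S$, whatever the lists.

*Cost of the trackers.* Let $\sigma$ be the last active round with $L_\sigma\ge e^{-\Lambda}$. On $\mathcal S$, each round $r<\sigma$ satisfies Equation (13) and $|\gamma_r|\ge\delta/3$, so it is half-greedy. Lemma 3 gives
$$\mathrm E\|\pi_\sigma\|_1\le C(1+\Lambda)+T\Pr(\mathcal S^c)=O(1+\Lambda).$$
By the comparison with run $i$, and since $\pi_t$ is nondecreasing, tracker $i$ reads at most $2mS\|\pi_\sigma\|_1+Y_i$ entries up to round $\sigma$. As $mS=O(V)$, the expected total over all trackers is $O(PV(1+\Lambda))$.

*Cost of the audits.* An audit that ends at stage $j$ costs $O(8^jV)$. At most one executed audit passes in each round. Since $8^I\le16P/T$, these audits cost $O(PV)$ in total.

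A rejection at stage $0$ means $e_0<v-2a$, so either the tracker errs or the stage is bad. For each pair $(t,i)$, this has probability at most $2\xi$.

A first rejection at stage $j\ge1$ implies
$$e_{j-1}-e_j>3a_{j-1}-3a_j=a_{j-1}+a_j,$$
so one of these two stages is bad. This has probability at most $17\xi16^{-j}$. The expected cost of all rejected audits is therefore
$$O\Big(PT\xi V\sum_{j\ge0}8^j16^{-j}\Big)=O(PV).$$

*The combined procedure.* Preserving and median elimination each fail with probability at most $\eta/2$, so their combination is reliable. Let $X$ be the number of entries Preserving alone would read in the rounds with $L_t\ge e^{-\Lambda}$. If the switch occurs in one of these rounds, then $X>D$, and the combination reads at most $2D$ entries. Otherwise it reads $X\le D$ entries in these rounds. Hence
$$\operatorname{cost}(\Lambda)\le2\min\{D,\mathrm EX\}=O\left(V\min\{TQ,\;P(1+\Lambda)\}\right).\qquad\blacksquare$$
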